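\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CP}{\mathrm{C}_{\mathrm{P}}}
\newcommand{\TF}{\mathrm{T}_{\textup{F-SPM}}}
\newcommand{\rF}{r_{\textup{F-SPM}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}

\title{A Short Convergence Proof for the Parallelized Circumcentered-Reflection Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
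Barros, Behling, Guigues and Santos proved that the Parallelized Circumcentered Reflection Method (P-CRM) converges linearly to the projection of its initial point onto the intersection of finitely many affine subspaces. This paper gives a self-contained proof of their theorem in a few lines. Two consecutive errors of P-CRM satisfy a symmetric orthogonality relation that keeps them from being parallel, and each step multiplies the length of the error by the cosine of the angle between them. The proof needs neither an error bound nor an auxiliary convergent method, and the constant it produces is the exact worst-case rate. We also recover the comparison with the Framework for the Simultaneous Projection Method (F-SPM), in a stronger form: if F-SPM has rate $r$, then P-CRM has rate at most $r/(2-r)$.
\end{abstract}

\section{Introduction}

We work in $\RR^n$, with its usual inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. For an affine subspace $U$, we write $P_U$ for the orthogonal projection onto $U$ and $R_U:=2P_U-\Id$ for the reflection through $U$.

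Fix affine subspaces $U_1,\ldots,U_m$ whose intersection $S$ is nonempty. The \emph{Linear Best Approximation Problem} reads:
\begin{equation}\label{LBAP}\tag{LBAP}
\text{given } x_0\in\RR^n,\ \text{find } s^\star:=P_S(x_0).
\end{equation}
The Circumcentered Reflection Method (CRM) of Behling, Bello-Cruz and Santos \cite{crm1,crm2} solves this problem by taking circumcenters of successive reflections. Barros, Behling, Guigues and Santos \cite{pcrm} study the parallel variant P-CRM,
\[
x_{k+1}=\CP(x_k):=\operatorname{circ}\bigl(x_k,R_{U_1}(x_k),\ldots,R_{U_m}(x_k)\bigr).
\]
Their main theorem \cite[Theorem 3.6]{pcrm} says that $(x_k)$ converges linearly to $s^\star$ for every $x_0$. They also show that P-CRM is no slower than F-SPM, a weighted form of Cimmino's method \cite{cimmino}.

The earlier proofs known to us follow one of two routes. The first, taken in \cite{pcrm}, goes through an error bound $\dist(x,S)\le r_m\max_i\dist(x,U_i)$, obtained from the Friedrichs angle and an induction on $m$; see also \cite{3pm}, where such a bound is a hypothesis. The second was used for CRM in \cite{crm2}, and Bauschke, Ouyang and Wang \cite{bow1,bow2} extended it to circumcenters induced by isometries, a class that contains $\CP$. It builds an averaged linear operator, identifies its fixed points, proves that it contracts towards $S$, and shows that the circumcenter does at least as well.

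Against this background, the paper makes three contributions.

\medskip
\noindent\textbf{A direct proof.} We bound the angle between consecutive errors, with no intermediate estimate or operator. One orthogonal decomposition shows that the circumcenter exists, is unique and preserves the projection onto $S$. The same decomposition shows that consecutive errors are \emph{conjugate} in the sense of Definition~\ref{def:conj}. Linear convergence follows because no nonzero error is conjugate to itself. Lemma~\ref{lem:circ} and Theorem~\ref{thm:main} contain the entire argument.

\medskip
\noindent\textbf{The exact rate.} Since conjugacy is symmetric, the constant in our proof is attained at every step of a suitable P-CRM sequence. We are not aware of an earlier determination of this rate. Bello-Cruz \cite{sharp} recently found the sharp rate of sequential CRM for two subspaces, started in one of them, but does not treat P-CRM.

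\medskip
\noindent\textbf{Comparison with F-SPM.} We reprove the linear convergence of F-SPM and its comparison with P-CRM \cite[Theorem 2.11 and Proposition 3.7]{pcrm}. The inequality between the two rates is strict unless both vanish.

\medskip
Several ingredients are not ours. Lemma~\ref{lem:circ} is a convenient form of two known descriptions of the circumcenter: as the projection of a solution onto an affine hull \cite[Lemma 3.1]{crm2}, and as the projection of the current point onto an intersection of hyperplanes \cite[Proposition 2.14]{3pm}. For a single positive definite matrix, the least angle between conjugate directions is the subject of Wielandt's inequality \cite[Section 7.4]{hj}. Our worst-case sequence resembles the zigzag of steepest descent \cite{akaike} and the cross equality for worst-case GMRES \cite{flt}. What we add is the use of conjugacy with respect to all $m$ projectors at once as the basis of the convergence proof.

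Section~\ref{sec:pcrm} proves the convergence of P-CRM and the optimality of the rate. Section~\ref{sec:spm} treats F-SPM and compares the two methods. Section~\ref{sec:end} closes the paper.

\section{Convergence of the Parallelized Circumcentered Reflection Method}\label{sec:pcrm}

\subsection{P-CRM method}

Written out in full, the method of \cite{pcrm} is the following.

\algrule
\noindent P-CRM
\algrule
\begin{itemize}
\item[0.] Choose $x_0\in\RR^n$ and set $k=0$.
\item[1.] With $x=x_k$, let $\CP(x)$ be the point $y$ such that
\begin{itemize}
\item[(P1)] $y\in W_x:=\aff\{x,R_{U_1}(x),\ldots,R_{U_m}(x)\}$;
\item[(P2)] $\|y-R_{U_i}(x)\|=\|y-x\|$ for $i=1,\ldots,m$.
\end{itemize}
\item[2.] Set $x_{k+1}=\CP(x_k)$, increase $k$ by one and return to Step 1.
\end{itemize}
\algrule

Projections and conditions (P1) and (P2) are compatible with translating all the data by one vector. From now on we therefore \emph{place the origin at $s^\star$}. Then $U_1,\ldots,U_m$ and $S$ are linear subspaces, $x_0\in S^\perp$, and $x_k$ is itself the error. These linear subspaces are the direction spaces of the original sets, so constants defined from them do not depend on $x_0$. We set
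\[
Q_i:=\Id-P_{U_i},\qquad V_x:=\spn\{Q_1x,\ldots,Q_mx\}.
\]
Thus $Q_i$ is the orthogonal projection onto $U_i^\perp$. Since $U_i^\perp\subset S^\perp$, we have $V_x\subset S^\perp$.

\subsection{Preliminary results}

Our only lemma identifies (P1) and (P2) with the two halves of an orthogonal decomposition. It requires no affine independence of the reflected points.

\begin{lemma}\label{lem:circ}
For every $x\in\RR^n$, exactly one point satisfies \textup{(P1)} and \textup{(P2)}, namely $\CP(x)=P_{V_x^\perp}(x)$.
\end{lemma}

\begin{proof}
Since $R_{U_i}(x)=x-2Q_ix$, condition (P1) says that $x-y\in V_x$. Since $\|R_{U_i}(x)\|=\|x\|$, we have
\[
\|y-R_{U_i}(x)\|^2-\|y-x\|^2=4\ip{Q_ix}{y},
\]
so (P2) says that $y\in V_x^\perp$. These two conditions characterize $y=P_{V_x^\perp}(x)$.
\end{proof}

We give a name to the relation $y\in V_x^\perp$, and to the largest cosine that it allows in $S^\perp$.

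\begin{definition}\label{def:conj}
Vectors $u$ and $v$ are \emph{conjugate} if $\ip{Q_iu}{v}=0$ for $i=1,\ldots,m$. We put
\[
r_P:=\sup\bigl\{\ip{u}{v}: u,v\in S^\perp \text{ are conjugate unit vectors}\bigr\},
\]
with $r_P:=0$ if there is no such pair. Replacing $v$ by $-v$ shows that $r_P\ge0$.
\end{definition}

\subsection{Convergence of P-CRM}

We can already prove the main theorem of \cite{pcrm}.

\begin{theorem}\label{thm:main}
We have $r_P<1$, and for every $x_0\in\RR^n$ the P-CRM sequence satisfies
\[
\|x_{k+1}-s^\star\|\le r_P\|x_k-s^\star\|\qquad(k\ge0).
\]
In particular, it converges linearly to $s^\star=P_S(x_0)$.
\end{theorem}

\begin{proof}
The pairs in the definition of $r_P$ form a compact set. If $r_P\ge1$, one of them has $\ip uv\ge1$, and so $u=v$. Then $\|Q_iu\|^2=\ip{Q_iu}{u}=0$ for all $i$. This puts the unit vector $u$ in $S\cap S^\perp$, which is impossible. Hence $r_P<1$.

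Let $x\in S^\perp$ and $y=\CP(x)$. By Lemma~\ref{lem:circ}, the point $y$ lies in $x+V_x\subset S^\perp$, is conjugate to $x$, and is orthogonal to $x-y$. Therefore
\[
\|y\|^2=\ip xy\le r_P\|x\|\,\|y\|,
\]
which gives $\|y\|\le r_P\|x\|$. As $x_0\in S^\perp$, induction on $k$ finishes the proof.
\end{proof}

The rest of the paper examines the constant $r_P$. We first show that the argument above loses nothing, either in a single step or asymptotically.

\begin{proposition}\label{prop:sharp}
If $S\ne\RR^n$, there is an initial point $x_0\notin S$ for which $\|x_k-s^\star\|=r_P^k\|x_0-s^\star\|$ for all $k\ge1$.
\end{proposition}

\begin{proof}
If $r_P=0$, any $x_0\notin S$ will do. Otherwise, take conjugate unit vectors $u,v\in S^\perp$ with $\ip uv=r_P$. Since $u-\CP(u)\in V_u$ and $v\in V_u^\perp$, we have $\ip{\CP(u)}{v}=r_P$, while $\|\CP(u)\|\le r_P$ by Theorem~\ref{thm:main}. The equality case of the Cauchy--Schwarz inequality yields $\CP(u)=r_Pv$. Each $Q_i$ is symmetric, so $u$ and $v$ can be exchanged, and $\CP(v)=r_Pu$. Finally, $\CP(tx)=t\,\CP(x)$ for $t\neq0$, because $V_{tx}=V_x$. The sequence started at $u$ is thus $u,\ r_Pv,\ r_P^2u,\ r_P^3v,\ldots$
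\end{proof}

\begin{remark}
The rate given in \cite[Lemma 3.5]{pcrm} is $\sqrt{1-r_m^{-2}}$, where $r_m>1$ satisfies $\dist(x,S)\le r_m\max_i\dist(x,U_i)$ for all $x$. Theorem~\ref{thm:main} contains this estimate for every such $r_m$. Indeed, given conjugate unit vectors $u,v\in S^\perp$, choose $i$ with $\|Q_iu\|\ge1/r_m$. Then
\[
\ip uv=\ip{u-Q_iu}{v}\le\sqrt{1-\|Q_iu\|^2}\le\sqrt{1-r_m^{-2}}.
\]
\end{remark}

\section{F-SPM and its comparison with P-CRM}\label{sec:spm}

Given weights $p_0\ge0$ and $p_1,\ldots,p_m>0$ that add up to one, F-SPM iterates the map
\[
\TF(x):=p_0x+\sum_{i=1}^mp_iP_{U_i}(x).
\]
This map is also compatible with translations. With the origin at $s^\star$, it becomes
\[
\TF=\Id-A,\qquad A:=\sum_{i=1}^mp_iQ_i.
\]
We assume $S\ne\RR^n$, since otherwise both methods start and stay at the solution.

\subsection{Convergence of F-SPM}

The operator $A$ is symmetric and maps $S^\perp$ into itself. Let $\lambda$ and $\Lambda$ be its smallest and largest eigenvalues on $S^\perp$. The following standard spectral argument gives the exact rate of F-SPM; for Cimmino's method, Reich and Zalas \cite{rz} express this rate through the Friedrichs number.

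\begin{theorem}\label{thm:spm}
We have $0<\lambda\le\Lambda\le1$. With $\rF:=1-\lambda<1$, every $x_0\in\RR^n$ satisfies
\[
\|\TF^{k+1}(x_0)-s^\star\|\le\rF\|\TF^k(x_0)-s^\star\|\qquad(k\ge0),
\]
and for some $x_0\notin S$ equality holds for all $k$.
\end{theorem}

\begin{proof}
A unit vector $u\in S^\perp$ lies outside some $U_i$, so
\[
\ip{Au}{u}=\sum_{i=1}^mp_i\|Q_iu\|^2\in(0,1].
\]
Thus $0<\lambda\le\Lambda\le1$, and $\Id-A$ maps $S^\perp$ into itself with norm $1-\lambda$. Equality holds when $x_0\in S^\perp$ is an eigenvector of $A$ for $\lambda$.
\end{proof}

\subsection{Comparison of the rates}

Our last statement holds for every admissible choice of weights, so it compares P-CRM with the best rate that F-SPM can achieve. The two middle quantities in (ii) are familiar from the line-search acceleration analyzed by Bauschke, Deutsch, Hundal and Park \cite{bdhp}.

\begin{proposition}\label{prop:compare}
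The two methods are related as follows.
\begin{itemize}
\item[(i)] $\|\CP(x_0)-s^\star\|\le\|\TF(x_0)-s^\star\|$ for every $x_0\in\RR^n$.
\item[(ii)] $\displaystyle r_P\le\frac{\Lambda-\lambda}{\Lambda+\lambda}\le\frac{\rF}{2-\rF}\le\rF$, and the last inequality is strict unless $\rF=0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Since $x_0-\TF(x_0)=Ax_0\in V_{x_0}$, Lemma~\ref{lem:circ} shows that $\CP(x_0)$ is also the orthogonal projection of $\TF(x_0)$ onto $V_{x_0}^\perp$. This projection does not increase the norm.

(ii) Let $t=2/(\Lambda+\lambda)$. On $S^\perp$, the symmetric operator $\Id-tA$ has norm $(\Lambda-\lambda)/(\Lambda+\lambda)$. Conjugate unit vectors $u,v\in S^\perp$ satisfy $\ip{Au}{v}=0$, and so
\[
\ip uv=\ip{(\Id-tA)u}{v}\le\frac{\Lambda-\lambda}{\Lambda+\lambda}.
\]
This proves the first inequality. As $\Lambda\le1$, the last fraction is at most $(1-\lambda)/(1+\lambda)=\rF/(2-\rF)$. The remaining claims follow from $0\le\rF<1$.
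\end{proof}

For an example, take two lines through the origin of $\RR^2$ at an angle $\theta\in(0,\pi/2]$. Two unit vectors are conjugate exactly when each line contains one of them, so $r_P=\cos\theta$. With Cimmino's weights $p_1=p_2=1/2$, the eigenvalues of $A$ are $(1\pm\cos\theta)/2$. Hence $\rF=(1+\cos\theta)/2$, and the first inequality in (ii) is an equality.

\section{Concluding Remarks}\label{sec:end}

The linear convergence of P-CRM follows from one orthogonal decomposition and the fact that no unit vector of $S^\perp$ is conjugate to itself. Compactness is used once in the proof, to make the angle between conjugate vectors uniformly positive. The cosine $r_P$ of the least such angle is the exact worst-case rate for any number of affine subspaces. It is defined by a maximization rather than a closed formula, and Proposition~\ref{prop:compare} bounds it by two eigenvalues of a symmetric matrix. That bound shows that the advantage of P-CRM over F-SPM, raised as a possibility in \cite{pcrm}, is present in the worst-case rates whenever F-SPM does not solve \eqref{LBAP} in one step from every initial point.

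\end{document}
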